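\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Robotic Valve Turning: Wrist Torques Align a Centered Spring Grasp With a Free Valve If and Only If the Grasp Is Anisotropic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the torque at a robot's wrist, without any force measurement, suffices to bring the gripper axis onto an unknown valve axis in both direction and position. The grasp is a centered arrangement of any number of linear springs, with principal tilting stiffnesses $K_1\ge K_2$. For a valve without friction or inertia, alignment is possible if and only if $K_1\neq K_2$. If $K_1=K_2$, as for three evenly spaced equal fingers, the torque is independent of the direction of the axis through a certain point, whatever the robot does. If $K_1>K_2$, a two-gain law converges exponentially from every offset and every tilt below $90^\circ$, even if the gripper only rocks through an arbitrarily small angle. Under torque noise of size $\varepsilon$, the best worst-case tilt error over all causal controllers is asymptotic to $2\varepsilon/(K_1-K_2)$ as the noise and then the permitted tilt tend to zero. The same law approaches this value at low gain. At low gain and with one-way turning, it also aligns valves under constant loads of up to $70\%$ of what the grasp can carry. With two fingers it then tolerates any valve motion that twists the grasp by at most $57^\circ$. Locally and up to a constant factor, the accuracy bounds extend to smooth elastic grasps with a rotational symmetry.
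\end{abstract}

\section{INTRODUCTION}

A robot that turns a valve must rotate about the valve's axis, which it seldom knows accurately. The axis is a line, so it can be missed in four ways: two of tilt and two of lateral offset. Each of them puts unwanted loads on the stem and on the arm.

Most remedies use mechanical compliance or the full interaction wrench. Whitney~\cite{whitney} analyzed how a remote center of compliance absorbs tilt and offset in assembly. Karayiannidis et al.~\cite{kara} proved convergence of an adaptive force/torque controller for unknown doors and drawers. Xing et al.~\cite{xing} turn valves with a compliant end-effector and wrench feedback. Henshaw~\cite{henshaw} identifies tool kinematics from a wrist force/torque sensor.

Golani et al.~\cite{golani} showed, in a two-spring model, that reaction torques by themselves reveal the tilt. Kumar et al.~\cite{kumar}, whose paper is our starting point, turned this into a torque-only controller and demonstrated it on hardware. Their stability analysis concerns a valve without friction or inertia, and treats the misalignment as constant over a revolution. Their torque is taken about the valve center, where it does not depend on the offset, and the offset is left uncorrected. Their sensor is mounted under the valve.

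In the field the sensor has to be on the robot, at some distance behind the fingers. An offset then produces a bending moment, as a tilt does, and the two are added in the same two channels. We ask whether torque alone is still enough.

The answer depends on the shape of the grasp. As the gripper spins, an offset produces a moment that is fixed in space. A small tilt produces a fixed moment and a moment rotating at twice the spin rate, the latter proportional to the anisotropy of the grasp. A second harmonic is a classical symptom of shaft misalignment~\cite{xu}. We show that it can be exploited without linearization, and that it sets the limit for every controller:
\begin{enumerate}
\item A combination of one bending moment with the rate of the other cancels the offset exactly. For a free valve and any centered anisotropic spring grasp, this gives exponential alignment from every offset and every tilt below $90^\circ$ (Theorem~\ref{th:global}).
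\item At low gain and with one-way turning, the same law tolerates noise, load and unmodeled valve dynamics within stated bounds (Theorem~\ref{th:load}).
\item For a free valve, no controller aligns an isotropic grasp. For anisotropic grasps we find the minimax accuracy, with the sharp constant in the limit of small noise and small tilt (Theorem~\ref{th:limit}).
\item For smooth grasps with a rotational symmetry, one number determines the best local accuracy up to a factor of four (Theorem~\ref{th:general}).
\end{enumerate}
We know of no earlier torque-only law with proved convergence in both tilt and offset, nor of an earlier lower bound for this task. The paper is theoretical and reports no experiments.

Section~\ref{sec:method} gives the model and the law, and Section~\ref{sec:stab} proves stability. Section~\ref{sec:limit} proves the lower bounds, and Section~\ref{sec:general} treats general grasps. We use the following notation. The standard basis of $\mathbb R^3$ is $\V e_1,\V e_2,\V e_3$, and $R_j(\cdot)\in SO(3)$ is a rotation about $\V e_j$. A transverse vector $(x_1,x_2)$ is identified with $x=x_1+ix_2$, whose conjugate is $x^*$. Norms are Euclidean, and $\langle\cdot\rangle$ is the mean over $\psi\in[0,2\pi]$.

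\section{Methodology}\label{sec:method}

\subsection{Valve Interaction Model}

We extend the model of~\cite{golani} to any number of contacts, a wrist sensor and a loaded valve. The frame $\{G\}$ is attached to the fingers, and its third axis is the spin axis. The frame $\{V\}$ is attached to the handle, and its third axis is the valve axis, which is fixed in space. Springs of stiffness $k_l>0$ join points $\V c_l^G$ of $\{G\}$ to points $\V c_l^V$ of $\{V\}$. We call the grasp \emph{centered} if
\begin{equation}\label{eq:grasp}
\sum_l k_l\V c_l^G=\sum_l k_l\V c_l^V=\V 0,\qquad
\sum_l k_l\V c_l^G(\V c_l^V)^\top=\operatorname{diag}(K_1,K_2,K_3),
\end{equation}
with $K_1\ge K_2\ge0$ and $K_1>0$. This is assumed until Section~\ref{sec:general}. We put $K_\pm=(K_1\pm K_2)/2$ and call the grasp \emph{anisotropic} if $K_->0$.

For example, \eqref{eq:grasp} holds when the two contact patterns are scaled copies of a planar pattern that is normal to the axis, has its stiffness centroid at the origin, and has its long principal direction along $\V e_1$. The two-finger grasp of~\cite{golani,kumar}, with stiffness $k$ and radii $r_G,r_V$, has $K_1=2kr_Gr_V$ and $K_2=K_3=0$. Three or more evenly spaced equal fingers give $K_1=K_2$.

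Let $(Q,\V q)$ be the pose of $\{V\}$ in $\{G\}$, and write
\begin{equation}\label{eq:Q}
Q=R_3(\psi)R_2(\phi)R_3(-\psi-\delta),\qquad \V z=Q\V e_3=(n_1,n_2,c)^\top .
\end{equation}
Thus $n=\ee^{i\psi}\sin\phi$ and $c=\cos\phi$. The \emph{tilt} is $\phi$. The \emph{offset} is $\rho=|\V q\times\V z|$, the distance from the gripper origin to the valve axis. The \emph{wind-up} $\delta$ is the angle by which the handle lags the fingers. \emph{Alignment} means $\phi\to0$ and $\rho\to0$.

The sensor is at $-L\V e_3$, with $L>0$. We choose the unit of force so that $L\sum_lk_l=1$. Put
\[
\V p=\V q+K_3\V z,\qquad s=\ee^{i\delta}n .
\]
Then $\V p$ is the position in $\{G\}$ of a fixed point of the valve axis. By Appendix~\ref{app:moment}, the bending components of the moment $\V m$ at the sensor are exactly
\begin{equation}\label{eq:m}
m_2=p_1+K_1s_1,\qquad m_1=-p_2-K_2s_2 .
\end{equation}
These formulas hold however the valve moves. If it is quasi-static under a load torque $T$, its stable equilibrium is $\delta=\delta_T$, where
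\begin{equation}\label{eq:delta}
\ee^{i\delta_T}=\frac{\sqrt{|B|^2-T^2}+iT}{B},\qquad B=K_+(1+c)-K_-(1-c)\ee^{2i\psi}.
\end{equation}
The load that the grasp can carry through a full turn at tilt $\phi$ is therefore $\min_\psi|B|=K_1c+K_2$. A \emph{free valve} is quasi-static with $T=0$, as in~\cite{golani,kumar}.

The controller receives $\hat{\V m}=\V m+\V d$. The noise $\V d(t)$ is locally Lipschitz with $|\V d|\le\varepsilon$. No bound on its rate of change is assumed.

\subsection{Haptic Update Control Law}

We choose the unit of time so that the spin rate is $\omega(t)=\pm1$. Besides spinning, the gripper pitches about the direction $\V e_2$ at rate $\nu$ and slides along $\V e_1$ at rate $w$. With gains $\beta,\gamma>0$, the law is
\begin{equation}\label{eq:law}
\nu=\beta\Big(\hat m_2-\omega\frac{d\hat m_1}{dt}\Big),\qquad w=\gamma\,\omega\frac{d\hat m_1}{dt}.
\end{equation}
It uses the long direction $\V e_1$ of the grasp, and no information about the pose of the valve. The derivative terms command displacements proportional to increments of $\hat m_1$, so they act as a cross-coupled compliance.

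\subsection{Robotic Arm Control}

Let $\V r$ be the displacement of the gripper origin from its initial position, expressed in $\{G\}$. It is known from forward kinematics. We assume that the arm realizes the following angular and linear velocities in $\{G\}$:
\begin{equation}\label{eq:twist}
\V\Omega=(0,\nu,\omega)^\top,\qquad \V v=(w,0,-\nu r_1)^\top .
\end{equation}
Since $\dot{\V r}=-\V\Omega\times\V r+\V v$, the last entry of $\V v$ keeps $r_3=0$ and prevents axial drift. The vector $\V u=\V p+\V r$ is fixed in space, so
\begin{equation}\label{eq:p3}
p_3=u_3,\qquad |\V u|=|\V p(0)|,\qquad \rho\le|(p_1,p_2)|+|\V p(0)|\,|n| .
\end{equation}
From $\dot{\V z}=-\V\Omega\times\V z$ and $\dot{\V p}=-\V\Omega\times\V p-\V v$,
\begin{align}
\dot n_1&=\omega n_2-\nu c, & \dot n_2&=-\omega n_1,\qquad \dot c=\nu n_1,\label{eq:n}\\
\dot p_1&=\omega p_2-\nu p_3-w, & \dot p_2&=-\omega p_1.\label{eq:p}
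\end{align}
Neither pitching nor sliding changes $p_2$. Hence the rate of $m_1$ contains the same offset term $p_1$ as $m_2$ does. With $\chi_1=K_1s_1+d_2$ and $\chi_2=K_2s_2-d_1$, the law becomes
\begin{equation}\label{eq:decouple}
\nu=\beta(\chi_1+\omega\dot\chi_2),\qquad w=\gamma(p_1-\omega\dot\chi_2).
\end{equation}
\emph{The offset has dropped out of the pitch command}, at every pose and for every valve motion.

\section{Stability Analysis}\label{sec:stab}

\subsection{Free Valve}

We use a standard persistent excitation estimate (cf.~\cite{anderson}), and include its proof.

\begin{lemma}\label{lem:pe}
Let the sign changes of $\omega$ be at least $\Theta>0$ apart, and let $0<k_{\min}\le k(t)\le k_{\max}$. Then the system $\dot x_1=\omega x_2-kx_1$, $\dot x_2=-\omega x_1$ is uniformly exponentially stable, with constants depending only on $\Theta,k_{\min},k_{\max}$.
\end{lemma}

\begin{proof}
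We have $\frac{d}{dt}|x|^2=-2kx_1^2$. Every interval of length $2\Theta$ contains an interval $[t_0,t_0+\Theta]$ on which $\omega$ is constant. On it, let $x^0$ solve the system with $k=0$ and $x^0(t_0)=x(t_0)$, and let $\|\cdot\|$ be the $L^2$ norm. Variation of constants gives $\|x-x^0\|\le k_{\max}\Theta\|x_1\|$. Therefore
\[
(1+k_{\max}\Theta)^2\|x_1\|^2\ge\|x_1^0\|^2\ge\tfrac12(\Theta-|\sin\Theta|)\,|x(t_0)|^2 .
\]
So $|x|^2$ loses a fixed fraction of its value on each interval of length $2\Theta$.
\end{proof}

\begin{theorem}\label{th:global}
Let the valve be free, $K_1>K_2$ and $\varepsilon=0$. Let $\gamma>0$ and
\[
0<b:=\beta(K_1-K_2)\le1 .
\]
Let the sign changes of $\omega$, if any, be at least $\Theta>0$ apart. Then for every $\V q(0)\in\mathbb R^3$ and every $\phi(0)<\pi/2$, the closed loop has a unique solution for all $t\ge0$. Along it $\phi$ never increases, and $\phi$ and $\rho$ tend to zero exponentially. The decay estimate for $\phi$ depends only on $b$, $\Theta$ and $\phi(0)$.
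\end{theorem}

\begin{proof}
Appendix~\ref{app:law} shows that $K_1s_1+\omega K_2\dot s_2=g_1n_1-\omega g_2\nu$. Here $g_1,g_2$ are smooth functions on the hemisphere $c>0$ that satisfy
\begin{equation}\label{eq:gbounds}
(K_1-K_2)c\le g_1\le2(K_1-K_2),\qquad |g_2|\le(K_1-K_2)(1-c).
\end{equation}
Since $b\le1$, we have $c\le1+\omega\beta g_2\le2$. Thus \eqref{eq:decouple} has the unique solution
\begin{equation}\label{eq:nu}
\nu=\frac{\beta g_1n_1}{1+\omega\beta g_2}.
\end{equation}
Between sign changes of $\omega$, \eqref{eq:n} is now a smooth equation for $\V z$ alone, with $\dot c=\nu n_1\ge0$. Hence $\phi$ never increases and $\V z$ exists for all time. Moreover, $n$ solves the system of Lemma~\ref{lem:pe} with
\[
k=\frac{\beta g_1c}{1+\omega\beta g_2}\in\Big[\tfrac12b\cos^2\phi(0),\,2b\Big],
\]
so it decays exponentially.

By \eqref{eq:p} and \eqref{eq:decouple},
\[
\dot p_1=\omega p_2-\gamma p_1+(\gamma\omega K_2\dot s_2-\nu p_3),\qquad \dot p_2=-\omega p_1 .
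\]
By \eqref{eq:p3} and \eqref{eq:nu}, the bracket is at most a constant times $|n|$. Lemma~\ref{lem:pe} with $k=\gamma$ and variation of constants show that $(p_1,p_2)$ exists for all time and decays exponentially. So does $\rho$, by \eqref{eq:p3}.
\end{proof}

Since $\Theta$ is arbitrary, the spin angle can be confined to as short an interval as desired. For one-way turning, the linearization has characteristic polynomial $(x^2+bx+1)(x^2+\gamma x+1)$. With $b=\gamma=1$, its decay exponent is $1/2$ per radian for every anisotropic grasp.

\subsection{Loaded Valve and Noisy Sensor}

Fix $0<\Phi_0<\Phi<\pi/2$. We now allow any absolutely continuous valve motion that satisfies one of the following two conditions for as long as $\phi\le\Phi$.
\begin{itemize}
\item[(V1)] $|\delta-\delta_T|\le\Delta$, where the constants $T$ and $\Delta\ge0$ obey
\[
\sqrt2\,|T|\le K_1\cos\Phi+K_2,\qquad K_1\Delta<K_-\cos\Phi\cos\alpha,\qquad \alpha:=\arcsin\frac{T}{K_1+K_2}.
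\]
In this case put $\mu_0=K_-\cos\alpha-K_1\Delta$.
\item[(V2)] $K_2=0$ and $|\delta|\le\Delta<\arctan(\pi/2)\approx57.5^\circ$. In this case put $\mu_0=K_1\big(\frac12\cos\Delta-\frac1\pi\sin\Delta\big)$.
\end{itemize}
With $\Delta=0$, (V1) describes a quasi-static valve under a constant load of either sign, up to $1/\sqrt2$ of what the grasp can carry at tilt $\Phi$. A positive $\Delta$ leaves room for load variation and inertia. Condition (V2) covers two fingers with any stiction, inertia or varying load that respects the wind-up bound.

The progress of the tilt is governed by
\begin{equation}\label{eq:h}
K_1s_1n_1-K_2s_2n_2=|n|^2h,\qquad h=\re\big[\ee^{i\delta}(K_-+K_+\ee^{2i\psi})\big].
\end{equation}
This function may change sign, but it is positive on average.

\begin{lemma}\label{lem:mean}
Under (V1) or (V2), $h\ge h_0(\psi,c)$ for $c\in[\cos\Phi,1]$, where $h_0$ is Lipschitz, is $2\pi$-periodic in $\psi$, and has a continuous derivative in $c$. Its mean $\mu(c)=\langle h_0\rangle$ is positive, and $\mu(1)=\mu_0$.
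\end{lemma}

The proof is in Appendix~\ref{app:mean}.

\begin{theorem}\label{th:load}
Let $K_1>K_2$ and $\omega\equiv1$, and assume (V1) or (V2). There are $\beta_0,\varepsilon_0,C>0$, depending only on $K_1,K_2,\Phi_0,\Phi$ and the constants in that condition, with the following property. If $\beta\le\beta_0$, $\varepsilon\le\varepsilon_0$ and $\gamma>0$, then every solution with $\phi(0)\le\Phi_0$ and arbitrary $\V q(0)$ keeps $\phi<\Phi$. Every such solution on $[0,\infty)$ satisfies
\begin{equation}\label{eq:iss}
\limsup_{t\to\infty}\phi\le(1+C\beta+C\varepsilon^2)\frac{\varepsilon}{\mu_0},\qquad
\limsup_{t\to\infty}\rho\le C_\gamma(1+|\V p(0)|)\,\varepsilon ,
\end{equation}
where $C_\gamma$ depends also on $\gamma$. If $\varepsilon=0$, both errors decay exponentially. For a quasi-static valve under (V1) with $\Delta=0$, the solution exists on $[0,\infty)$.
\end{theorem}

\begin{proof}
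Put $\xi=|n|+\varepsilon$, so that $\chi_1,\chi_2=O(\xi)$. Constants may change from line to line.

\emph{(i) Removing the derivative.} We have no bound on $\dot\chi_2$, so we remove it by a change of variables of the type used in~\cite{sussmann}. The coordinates of any vector $\V x$ fixed in space satisfy
\[
\tfrac{d}{dt}(x_1+ix_3)=x_2+i\nu(x_1+ix_3),\qquad \dot x_2=-x_1 .
\]
Define $\tilde x_1+i\tilde x_3=\ee^{-i\beta\chi_2}(x_1+ix_3)$ and $\tilde x_2=x_2$. Then $|\tilde{\V x}-\V x|\le\beta|\chi_2||\V x|$, and \eqref{eq:decouple} gives
\begin{equation}\label{eq:tilde}
\dot{\tilde x}_1=x_2\cos\beta\chi_2-\beta\chi_1\tilde x_3,\qquad
\dot{\tilde x}_3=-x_2\sin\beta\chi_2+\beta\chi_1\tilde x_1 .
\end{equation}
Apply this to $\V z$, and write $\tilde{\V z}=(\tilde n_1,\tilde n_2,\tilde c)^\top$ and $\tilde\psi=\arg\tilde n$. We work on the maximal initial interval on which $c,\tilde c>\cos\Phi$. For small $\beta$ it is nonempty, and $\xi\le2(|\tilde n|+\varepsilon)$. From \eqref{eq:tilde},
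\[
\dot{\tilde n}=-i\tilde n+O(\beta\xi),\qquad
\dot{\tilde c}=\beta(\chi_1n_1-\chi_2n_2)+O(\beta^2\xi^2).
\]
By \eqref{eq:h} and Lemma~\ref{lem:mean},
\[
\chi_1n_1-\chi_2n_2=|n|^2h+d_2n_1+d_1n_2\ge|n|^2h_0-\varepsilon|n| .
\]
As a function of $n$, $|n|^2h_0$ has local Lipschitz constant $O(|n|)$. We may therefore replace $n$ by $\tilde n$:
\begin{equation}\label{eq:cdot}
\dot{\tilde c}\ge\beta|\tilde n|^2h_0(\tilde\psi,\tilde c)-\beta\varepsilon|\tilde n|-C\beta^2\xi^2 .
\end{equation}

\emph{(ii) Lyapunov function.} As in averaging theory~\cite{khalil}, we subtract the oscillating part. Let
\[
H(n)=|n|^2\int_0^\psi\big(h_0(\psi',c)-\mu(c)\big)\,d\psi',\qquad V=1-\tilde c-\beta H(\tilde n).
\]
The function $H$ is $C^1$ on $|n|\le\sin\Phi$, with $H=O(|n|^2)$ and $\nabla H=O(|n|)$. Hence $V=(1+O(\beta))(1-\tilde c)$, and
\[
\tfrac{d}{dt}H(\tilde n)=-|\tilde n|^2\big(h_0(\tilde\psi,\tilde c)-\mu(\tilde c)\big)+O(\beta\xi^2).
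\]
Together with \eqref{eq:cdot}, this gives $\dot V\le-\beta\mu(\tilde c)|\tilde n|^2+\beta\varepsilon|\tilde n|+C\beta^2\xi^2$. Now use $\varepsilon|\tilde n|\le\frac12\mu|\tilde n|^2+\varepsilon^2/(2\mu)$ and $|\tilde n|^2=(1+\tilde c)(1-\tilde c)$:
\begin{equation}\label{eq:Vdot}
\dot V\le-(1-C\beta)\,\beta\,\frac{(1+\tilde c)\mu(\tilde c)}{2}\,V+(1+C\beta)\frac{\beta\varepsilon^2}{2\mu(\tilde c)} .
\end{equation}

\emph{(iii) Tilt.} Let $\underline\mu=\min\mu>0$. For small $\beta$, \eqref{eq:Vdot} yields
\[
V(t)\le V(0)\,\ee^{-\beta\underline\mu t/4}+4\varepsilon^2/\underline\mu^2 .
\]
Thus $1-c$ and $1-\tilde c$ stay below $1-\cos\Phi_0+C(\beta+\varepsilon^2)$. For small $\beta_0,\varepsilon_0$ this is strictly less than $1-\cos\Phi$, so the estimates hold along the whole solution. If $\varepsilon=0$, they give exponential decay of $n$.

If $\varepsilon>0$, then eventually $1-\tilde c\le C\varepsilon^2$, and so $\mu(\tilde c)=\mu_0+O(\varepsilon^2)$. Inserting this in \eqref{eq:Vdot},
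\[
\limsup V\le(1+C\beta+C\varepsilon^2)\frac{\varepsilon^2}{2\mu_0^2}.
\]
The first bound in \eqref{eq:iss} follows from $|\tilde n|^2\le2(1-\tilde c)$, $|n-\tilde n|\le C\beta\xi$ and $\phi=\arcsin|n|$.

\emph{(iv) Offset.} Put $y=p_1-\gamma\chi_2+\tilde u_1-u_1$. Since $p_3=u_3$, \eqref{eq:p}, \eqref{eq:decouple} and \eqref{eq:tilde} give
\[
\dot y=p_2-\gamma p_1+u_2(\cos\beta\chi_2-1)-\beta\chi_1\tilde u_3 .
\]
Both $y-p_1$ and the last two terms are bounded by $C_\gamma(1+|\V u|)\xi$. So $(y,p_2)$ solves the exponentially stable system $\dot y=p_2-\gamma y$, $\dot p_2=-y$, with a forcing of that size. The claims on $\rho$ follow from (iii) and \eqref{eq:p3}.

Finally, if $\delta=\delta_T$, then $s$ is a smooth function of $\V z$ on $\phi\le\Phi$. For small $\beta$, \eqref{eq:decouple} can then be solved for $\nu$. The resulting differential equation has local solutions, and they extend to $[0,\infty)$ by the bounds above.
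\end{proof}

\section{Limits of Reaction Torque Feedback}\label{sec:limit}

In this section the valve is free, and $0<\Phi_0<\Phi<\pi/2$. A \emph{controller} is any causal rule that produces a locally Lipschitz gripper motion from all three components of $\hat{\V m}$. It may know the grasp, use memory, and probe in all six degrees of freedom. It is \emph{admissible} if it keeps $\phi<\Phi$ for every valve with $\phi(0)\le\Phi_0$ and every noise bounded by $\varepsilon$.

To exclude rules without closed-loop solutions, we add one requirement. When the input is the mean of the moments of two such valves, a solution must exist for all time or until one of the two tilts reaches $\Phi$. Every sampled-data controller meets this requirement. So does \eqref{eq:law} with $b\le1$, because \eqref{eq:nu} then holds with $g_1n_1$ and $g_2$ replaced by their means over the two valves.

The \emph{error} of a controller is the supremum of $\limsup_{t\to\infty}\phi$ over these valves, noises and the resulting solutions. Let $\mathcal E(\varepsilon)$ be the infimum of the error over all admissible controllers. We bound it by the two-point argument of optimal recovery~\cite{mr}.

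\begin{lemma}\label{lem:two}
Let two valves with $\phi(0)\le\Phi_0$ have axes at an angle $2\varphi$. Suppose their moments differ by at most $2\varepsilon$ in every gripper pose where both tilts are at most $\Phi$. Then every admissible controller has error at least $\varphi$.
\end{lemma}

\begin{proof}
Feed the controller the mean of the two moments. Up to the first time that either tilt reaches $\Phi$, this is a valid noisy measurement of each valve. By admissibility there is no such time. The same motion is therefore a closed-loop solution for both valves on $[0,\infty)$, and the two tilts always add up to at least $2\varphi$.
\end{proof}

\begin{theorem}\label{th:limit}
Let the valve be free.
\begin{enumerate}
\item[(a)] If $K_1=K_2$, then in every pose with $\phi<\pi$,
\begin{equation}\label{eq:iso}
\V m=\V e_3\times\big(\V q+(K_1+K_3)\V z\big).
\end{equation}
The moment thus depends on a single point of the valve axis. Consequently $\mathcal E(\varepsilon)=\Phi_0$, even for $\varepsilon=0$: in the worst case, no controller does better than standing still.
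\item[(b)] There is a finite $\lambda(\Phi)$, independent of the grasp, with $\lambda(\Phi)\to1$ as $\Phi\to0$, such that for $K_1>K_2$ and all sufficiently small $\varepsilon$,
\begin{equation}\label{eq:minimax}
\frac{1}{\lambda(\Phi)}\,\frac{2\varepsilon}{K_1-K_2}\ \le\ \mathcal E(\varepsilon)\ \le\ (1+C\varepsilon^2)\,\frac{2\varepsilon}{K_1-K_2}.
\end{equation}
Here $C$ is the constant of Theorem~\ref{th:load}, and the upper bound is given by the law \eqref{eq:law} as $\beta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\V a=\V p+K_+\V z$. It is the position in $\{G\}$ of a fixed point of the valve axis. By \eqref{eq:m}, and by \eqref{eq:m3} with $T=0$,
\begin{equation}\label{eq:split}
m_2-im_1=a_1+ia_2+K_+(s-n)+K_-s^*,\qquad m_3=-2K_-\frac{\im(ns)}{1+c}.
\end{equation}
For $\varphi\le\Phi_0$, take two valves that share the point $\V a$ and whose axes are initially tilted by $\varphi$ in opposite directions.

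(a) If $K_-=0$, then $B>0$ and $s=n$, so \eqref{eq:split} reduces to \eqref{eq:iso}. The two valves give identical moments. Lemma~\ref{lem:two} with $\varphi=\Phi_0$ gives $\mathcal E\ge\Phi_0$, and standing still gives equality.

(b) Put $\eta=K_-/K_+\in(0,1]$. Then $\V m=\V e_3\times\V a+K_-\V N(\eta,\V z)$, where
\[
N_2-iN_1=\frac{s-n}{\eta}+s^*,\qquad N_3=-\frac{2\im(ns)}{1+c}.
\]
By \eqref{eq:delta}, $s=nZ^*/|Z|$ with $Z=1-\eta n^2/(1+c)^2$, and $Z\ne0$ for $c>0$. Since $s=n$ at $\eta=0$, the quotient $(s-n)/\eta$ extends smoothly to $\eta\in[0,1]$, $c>0$. It is $O(|n|^3)$. So the differential of $\V N$ along the sphere is an isometry at $\V z=\V e_3$.

Let $\lambda(\Phi)$ be the largest norm of this differential over $\eta\in[0,1]$ and $\phi\le\Phi$. By compactness it is finite, and it tends to $1$ as $\Phi\to0$. The cap $\phi\le\Phi$ is geodesically convex, and the two axes are $2\varphi$ apart in every gripper frame. Hence the two moments differ by at most $2\varphi\lambda(\Phi)K_-$. Lemma~\ref{lem:two} with $\varphi=\varepsilon/(\lambda(\Phi)K_-)$ gives the lower bound.

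The upper bound is Theorem~\ref{th:load} under (V1) with $T=\Delta=0$, where $\mu_0=K_-$.
\end{proof}

Theorems~\ref{th:global} and~\ref{th:limit}(a) prove the equivalence in the title. For the two-finger grasp of~\cite{kumar}, the limiting accuracy in \eqref{eq:minimax} is $\varepsilon/(kr_Gr_V)$. Replacing those two fingers by three evenly spaced ones makes the task impossible.

\section{General Elastic Grasps}\label{sec:general}

Near alignment, the role of anisotropy does not depend on the spring model. Suppose only that the wrist moment is a $C^1$ function $\V m(\V q,n)$ near $(\V 0,0)$, as for an elastic grasp of a quasi-static valve under constant load. Suppose also that $\V m$ commutes with the rotation $R_3(2\pi/J)$ for some integer $J\ge2$. A symmetric parallel-jaw grasp has $J=2$.

Write $q=q_1+iq_2$. By symmetry, $m_1=m_2=0$ whenever $q=n=0$, and $m_3$ has no linear term in $(q,n)$. Hence there are complex numbers $a_\pm,b_\pm$ such that
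\begin{equation}\label{eq:XY}
m_2-im_1=X+Y^*+o(1)(|q|+|n|),\qquad X=a_+q+b_+n,\quad Y=a_-q+b_-n,
\end{equation}
where $o(1)\to0$ as $(\V q,n)\to0$. We assume that an offset produces some moment, that is, $(a_+,a_-)\ne(0,0)$. Define
\[
\sigma=\frac{|a_+b_--a_-b_+|}{\max(|a_+|,|a_-|)}.
\]
In the spring model $\sigma=K_-$. If $J\ge3$, symmetry forces $\ee^{4\pi i/J}Y=Y$, so $Y\equiv0$ and $\sigma=0$.

\begin{theorem}\label{th:general}
Under these assumptions:
\begin{enumerate}
\item[(a)] If $\sigma>0$, there is a memoryless feedback from $\hat m_1,\hat m_2$ and $\V r$, built from $a_\pm,b_\pm$, that gives $\limsup\phi\le4\varepsilon/\sigma$ and $\limsup\rho=O(\varepsilon)$ for all sufficiently small $|\V q(0)|$, $|n(0)|$ and $\varepsilon$. For $\varepsilon=0$ the convergence is exponential.
\item[(b)] For every $\sigma'>\sigma$ there is $\rho_0>0$ with the following property. Fix any neighborhood of $(\V 0,0)$ as the set of initial poses, and define admissibility as in Section~\ref{sec:limit}, with the region $|\V q|,|n|<\rho_0$ in place of $\phi<\Phi$. Then, for all sufficiently small $\varepsilon$, every admissible controller has error at least $\varepsilon/\sigma'$. In particular, if $J\ge3$, no noise-to-error ratio can be guaranteed in all small regions.
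\end{enumerate}
\end{theorem}

\begin{proof}
(a) Spin at $\omega=1$. With lateral velocity $W=v_1+iv_2$ and tilt rate $P=\Omega_2-i\Omega_1$, the kinematics are
\[
\dot q=-iq-W-q_3P,\qquad \dot n=-in-cP .
\]
Take $v_3=\Omega_1r_2-\Omega_2r_1$. This keeps $r_3=0$, so $|q_3|\le|\V q(0)|$ as in \eqref{eq:p3}. Put $M=\hat m_2-i\hat m_1$. Since $\sigma>0$, we can define $W$ and $P$ by
\[
a_+W+b_+P=M,\qquad a_-W+b_-P=M^* .
\]
Up to terms of size $o(1)(|X|+|Y|+\varepsilon)$,
\[
\frac{d}{dt}\begin{bmatrix}X\\Y^*\end{bmatrix}
=\begin{bmatrix}-1-i&-1\\-1&-1+i\end{bmatrix}\begin{bmatrix}X\\Y^*\end{bmatrix}
-\begin{bmatrix}1\\1\end{bmatrix}(d_2-id_1).
\]
The matrix has the double eigenvalue $-1$. The impulse responses from the noise are $-(1-t\mp it)\ee^{-t}$, with $L^1$ norms at most $1+2/\ee<1.8$. In a small enough neighborhood, variation of constants absorbs the remainder. Small solutions therefore stay small, decay exponentially if $\varepsilon=0$, and satisfy $\limsup|X|,\limsup|Y|\le1.9\,\varepsilon$. The claims follow because $q$ is linear in $(X,Y)$ and
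\[
n=\frac{a_+Y-a_-X}{a_+b_--a_-b_+}.
\]

(b) Let $\zeta$ be $b_+/a_+$ or $b_-/a_-$, whichever has the denominator of larger modulus. Put $\varphi=\varepsilon/\sigma'$, and take two valves with initial poses
\[
n=\pm\sin\varphi,\qquad q=-\zeta n,\qquad q_3=0 .
\]
The differences between their centers and between their axes are fixed in space, and are normal to the initial gripper axis. That axis bisects the two valve axes. While both poses lie in the region, the gripper axis therefore stays within $O(\rho_0)$ of its initial direction. So the coordinates of the two differences equal their initial values rotated about $\V e_3$ by a common angle, up to $O(\rho_0\varphi)$.

On the rotated differences, one of $X,Y$ vanishes and the other has modulus $2\sigma\sin\varphi$. Since $\V m$ is $C^1$ and the region is convex, the two moments differ by at most $2\varphi(\sigma+o(1))$ as $\rho_0\to0$. For small $\rho_0$ this is at most $2\varepsilon$, and the proof of Lemma~\ref{lem:two} applies.
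\end{proof}

\section{CONCLUSIONS}

For centered spring grasps of a free valve, wrist torque suffices to correct both tilt and offset precisely when the grasp is anisotropic. One two-gain law then succeeds from every offset and every tilt below $90^\circ$, and at low gain its accuracy is optimal in the limit of small noise and small tilt. A gripper meant for torque-only alignment should therefore have an elongated contact pattern.

Our guarantee for loaded valves requires low gain and one-way turning, and hence many revolutions. Loaded valves with short travel remain open. So do the effects of finger slip and of the arm's own dynamics, which call for hardware tests.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Wrist Moment and Valve Equilibrium}\label{app:moment}

Spring $l$ applies the force $k_l(\V q+Q\V c_l^V-\V c_l^G)$ to the gripper, with lever arm $\V c_l^G+L\V e_3$. Summing the moments and using \eqref{eq:grasp} and $L\sum_lk_l=1$,
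\[
\V m=\V e_3\times\V q+\sum_{j=1}^3K_j\,\V e_j\times Q\V e_j .
\]
Put $\Sigma=2\psi+\delta$. Multiplying out \eqref{eq:Q} gives $Q_{31}=-s_1$, $Q_{32}=-s_2$, and
\[
Q_{11},Q_{22}=\tfrac{1+c}{2}\cos\delta\mp\tfrac{1-c}{2}\cos\Sigma,\qquad
Q_{12},Q_{21}=\pm\tfrac{1+c}{2}\sin\delta-\tfrac{1-c}{2}\sin\Sigma .
\]
The first two components of $\V m$ are then \eqref{eq:m}.

The strain energy depends on $\delta$ only through $-K_1Q_{11}-K_2Q_{22}=-\re(\ee^{i\delta}B)$. Turning the valve forward decreases $\delta$, so the springs drive it with the torque $\im(\ee^{i\delta}B)$. A stable equilibrium has $\im(\ee^{i\delta}B)=T$ and $\re(\ee^{i\delta}B)>0$, which is \eqref{eq:delta}. At this equilibrium,
\begin{equation}\label{eq:m3}
m_3=K_1Q_{21}-K_2Q_{12}=-T-2K_-(1-c)\sin\Sigma=-T-2K_-\frac{\im(ns)}{1+c}.
\end{equation}

\subsection{Haptic Update Control Law for a Free Valve}\label{app:law}

Let $c>0$. Put $A_1=K_2+K_1c$, $A_2=K_1+K_2c$ and $D=K_1^2-K_2^2$. Then
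\begin{equation}\label{eq:A}
K_1A_1-K_2A_2=Dc,\qquad K_1A_2-K_2A_1=D,\qquad A_2^2-A_1^2=D|n|^2 .
\end{equation}
For $T=0$ we have $s=nB^*/|B|$ and $nB^*=A_1n_1+iA_2n_2$. Therefore
\[
s_1=\frac{A_1n_1}{|B|},\qquad s_2=\frac{A_2n_2}{|B|},\qquad |B|^2=A_1^2+Dn_2^2,\qquad A_1\le|B|\le A_2 .
\]
Regard $s_2$ as a function of $(n_2,c)$. Using \eqref{eq:A},
\[
\frac{\partial s_2}{\partial n_2}=\frac{A_1^2A_2}{|B|^3},\qquad
\frac{\partial s_2}{\partial c}=\frac{n_2(K_2|B|^2-K_1A_1A_2)}{|B|^3}=-\frac{Dn_2(A_1-K_2n_2^2)}{|B|^3}.
\]
Since $\dot n_2=-\omega n_1$ and $\dot c=\nu n_1$, we obtain $K_1s_1+\omega K_2\dot s_2=g_1n_1-\omega g_2\nu$, where
\[
g_1=\frac{A_1}{|B|}\Big(K_1-\frac{K_2A_1A_2}{|B|^2}\Big)=\frac{DA_1(A_1c+K_1n_2^2)}{|B|^3},\qquad
g_2=\frac{K_2Dn_1n_2(A_1-K_2n_2^2)}{|B|^3}.
\]

It remains to prove \eqref{eq:gbounds}. Because $K_1A_1\ge Dc$, we have $A_1(A_1c+K_1n_2^2)\ge c|B|^2$. Hence
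\[
g_1\ge Dc/|B|\ge(K_1-K_2)c .
\]
From the first form of $g_1$,
\[
g_1\le K_1-K_2A_1/A_2=D/A_2\le2(K_1-K_2).
\]
Both $K_2$ and $A_1-K_2n_2^2$ lie in $[0,|B|]$, so $|g_2|\le D|n_1n_2|/|B|$. By the Cauchy--Schwarz inequality,
\[
(A_1+A_2)|n_1n_2|\le|n|\sqrt{A_1^2n_1^2+A_2^2n_2^2}=|n|^2|B| .
\]
As $A_1+A_2=(K_1+K_2)(1+c)$ and $|n|^2=1-c^2$, it follows that $|g_2|\le(K_1-K_2)(1-c)$.

\subsection{Mean Decrease of the Lyapunov Function}\label{app:mean}

We prove Lemma~\ref{lem:mean}. Assume (V1), and let $h_T$ be $h$ evaluated at $\delta=\delta_T$. It is smooth for $c\ge\cos\Phi$, because there $|B|^2\ge2T^2$ and $B\ne0$. Direct multiplication gives
\[
(K_-+K_+\ee^{2i\psi})B^*=2cK_+K_-+K_+^2(1+c)\ee^{2i\psi}-K_-^2(1-c)\ee^{-2i\psi}.
\]
The imaginary part is odd in $\psi$ and $|B|$ is even, so the term $iT$ in \eqref{eq:delta} contributes nothing to the mean. With $f(x)=\sqrt{x-T^2}/x$,
\[
\langle h_T\rangle=2cK_+K_-\big\langle f(|B|^2)\big\rangle+\big[K_+^2(1+c)-K_-^2(1-c)\big]\big\langle f(|B|^2)\cos2\psi\big\rangle .
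\]
The square bracket is positive. The function $f$ decreases on $x\ge2T^2$, and $|B|^2$ is a nonincreasing function of $\cos2\psi$. Pairing $\psi$ with $\psi+\pi/2$ therefore shows that the last mean is nonnegative. Also $|B|\le2K_+$, so $f(|B|^2)\ge\cos\alpha/(2K_+)$. Hence
\[
\langle h_T\rangle\ge K_-\,c\cos\alpha,
\]
with equality at $c=1$. Since $|\partial h/\partial\delta|\le K_1$, the function $h_0=h_T-K_1\Delta$ has the required properties.

Under (V2), $h=K_1\cos\psi\cos(\psi+\delta)$, and so
\[
h\ge h_0:=K_1\big(\cos^2\psi\cos\Delta-|\sin\psi\cos\psi|\sin\Delta\big).
\]
The mean of $h_0$ is $K_1\big(\frac12\cos\Delta-\frac1\pi\sin\Delta\big)=\mu_0>0$. \qed

\end{document}
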